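# An Exponential Lower Bound on Exact Geometric Programming Formulations of Optimization Problems with a Multi-linear Objective Function and Affine Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how large a geometric program must be to express an optimization problem with a multi-linear objective function and affine constraints. We require that the payoffs be among its variables and that one system of constraints give the exact optimal point for all positive bargaining weights. For a problem with $2n$ decision variables, one budget constraint and $n^2$ players, $n\ge3$, the least number of additions in such a system lies between $n(2^{n-1}-n)$ and $n(2^{n-1}-1)$. The lower bound allows any number of auxiliary variables and monomial constraints, and arbitrary real exponents. For a family of Kelly capacity allocation markets with $p$ agents and $O(p)$ arcs, $2^{\Omega(p)}$ additions are needed. In contrast, if any positive relative error is allowed, one addition per player always suffices.

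**Keywords:** geometric programming, multi-linear objective function, Nash bargaining, extended formulations, lower bounds

## 1 Introduction

This paper is about the problems

$$\max\ \prod_{i=1}^p y_i^{m_i}\quad\text{s.t.}\quad y=Dx+d,\quad Ax\le b,\quad x,y\ge 0, \tag{1}$$

where $m>0$ is a vector of weights. Following Charkhgard, Savelsbergh and Talebian [6], we call (1) a *positive multi-linear program with affine constraints* (PMP-A), and we call the set $\mathcal Y$ of feasible vectors $y$ its *payoff space*. The weights are bargaining powers in a bargaining problem and endowments in a market. Throughout, $\mathcal Y$ is bounded and contains a positive point, so (1) has a unique optimal point $y^*(m)$.

It is remarked in [6] that a PMP-A can be viewed as a special case of geometric programming. Recall that a *monomial* in positive variables $s_1,\dots,s_q$ is a function $c\,s^\alpha=c\prod_l s_l^{\alpha_l}$ with $c>0$ and $\alpha\in\mathbb R^q$. A geometric program (GP) optimizes a monomial subject to constraints stating that a sum of monomials is at most one [4, 7]. The objective of (1) has the right form. The constraints need not, since even $y_1\le x_1+x_2$ has its sum on the wrong side. One can repair this by eliminating $x$, but that may create exponentially many inequalities. Can auxiliary variables keep the GP small, as they so often do in linear programming?

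We call a system of GP constraints, in the variables $y$ and any auxiliary variables, a *GP formulation* of $\mathcal Y$ if, for every $m>0$, the maximum of $\prod_i y_i^{m_i}$ over the system is attained at a point with $y=y^*(m)$. The weights must be allowed to vary, because for a single $m$ the constraints $y\le y^*(m)$ would do. A constraint with $r$ terms contains $r-1$ *additions*. We denote by $\gamma(\mathcal Y)$ the least number of additions in a GP formulation. Variables and single-term constraints are free.

Our main result is that $\gamma(\mathcal Y)$ can be exponential in the size of (1). For a simple family of bargaining problems we determine it up to a quadratic term (Theorem 10). For a sparse family it is $2^{\Omega(p)}$ (Theorem 11), and the same holds for certain Kelly markets (Corollary 12). We know of no earlier superpolynomial lower bound on GP formulations of a polytope that has a compact linear description.

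The closest earlier work concerns circuits. Jerrum and Snir [12] proved that a $(\max,+)$ circuit for the assignment problem needs $n(2^{n-1}-1)$ additions. Hertrich and Stargalla [10] recently obtained a $2^{\Omega(n)}$ bound when multiplication by positive scalars is also allowed. Circuits of both kinds translate into GP constraints. A GP, however, can also use products and real powers, and can solve an arbitrary linear program in the logarithms of its variables at no cost. This makes it much stronger than a $(\max,+)$ circuit on some problems (Section 5.1). Our final count is a rectangle argument in the manner of [12]. The new step is to find rectangles in a GP, which has no gates and no order of evaluation.

Lower bounds for linear and conic lifts [9, 17, 19] do not apply here. Our payoff spaces have small linear lifts. In logarithmic variables they have small formulations once sums of exponentials may be bounded by affine functions, as in [5]. Moreover, every PMP-A is a limit of GPs with $p$ additions (Proposition 13). A proof must therefore distinguish exact formulations from arbitrarily accurate ones, and ours does so through a transcendence theorem of Ax [2].

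Section 2 describes the instances, and Section 3 proves the lower bounds. Section 4 treats approximate formulations. Section 5 draws consequences for dynamic programming and anti-blocking duality, and Section 6 concludes.

## 2 Positive multi-linear programs with affine constraints defined by a bipartite graph

Let $G$ be a simple regular bipartite graph of positive degree, with sides $L$ and $R$ of size $n\ge3$ and edge set $E$. For a perfect matching $\sigma$ we write $y(\sigma)=\sum_{e\in\sigma}y_e$. Every edge of $G$ lies in a perfect matching.

### 2.1 Bargaining Problems

A unit budget is to be divided among $2n$ projects, the vertices of $G$. Each edge $ij$ is a player who benefits from projects $i$ and $j$. With $(Dx)_{ij}=x_i+x_j$, the payoff space is

$$\mathcal Y(G)=\Big\{Dx:\ x\ge0,\ \sum_i x_i\le1\Big\}.$$

Let $\Delta=\{x>0:\sum_i x_i=1\}$. Since $(Dx)(\sigma)=\sum_i x_i$ for every perfect matching, we have the following.

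**Observation 1.** *Every $y\in\mathcal Y(G)$ satisfies $y(\sigma)\le1$ for all perfect matchings $\sigma$. For $x\in\Delta$, the point $Dx$ is nondominated.*

### 2.2 Kelly capacity allocation markets

In a Kelly market, the payoff of an agent is the flow that the agent sends from a source to a sink of a capacitated network. We build an acyclic network with unit capacities.

The source and sink of agent $0$ are joined by $2n$ internally disjoint paths, one for each vertex $i$ of $G$. Path $i$ consists of a first arc, one arc labeled $e$ for each edge $e$ at $i$, and a last arc. Each $e\in E$ is an agent with a new source and a new sink. For both arcs labeled $e$, we add an arc from that source to the tail and an arc from the head to that sink. The network has $6|E|+4n$ arcs.

Agent $ij$ has exactly two routes. If agent $0$ sends $1-x_i$ along path $i$, agent $ij$ can send any amount up to $x_i+x_j$, independently of the other edge agents. The payoff space is therefore

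$$\mathcal K(G)=\Big\{(y_0,y)\ge0:\ y_0=2n-\sum_i x_i,\ \ y\le Dx\ \text{ for some } 0\le x\le1\Big\}.$$

**Observation 2.** *Every $(y_0,y)\in\mathcal K(G)$ satisfies $y_0+y(\sigma)\le2n$ for all perfect matchings $\sigma$. For $x\in\Delta$, the point $(2n-1,Dx)$ is nondominated.*

## 3 An Exponential Lower Bound

We begin with notation. We write $\mathcal Y_N$ for the set of positive nondominated points of $\mathcal Y$, and

$$\mathcal Y^\downarrow=\{y>0:\ y\le y'\text{ for some }y'\in\mathcal Y\}.$$

The feasible set of a system of GP constraints is denoted by $Q\subseteq\mathbb R^q_{>}$, and its projection onto the $y$ variables by $P$. Logarithms of vectors are taken coordinatewise. The set $\log Q$ is convex.

A constraint $f_1+\dots+f_r\le1$ with $r\ge3$ can be replaced by $f_1+f_2\le t_2$, $t_2+f_3\le t_3,\dots,t_{r-1}+f_r\le1$. We may thus assume that a system with $N$ additions consists of $N$ *binary* constraints $f_k+f_k'\le1$ and some single-term constraints.

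**Proposition 3.** *A system is a GP formulation of $\mathcal Y$ if and only if $\mathcal Y_N\subseteq P\subseteq\mathcal Y^\downarrow$.*

**Proof.** The inclusions are sufficient, because $y^*(m)$ lies in $\mathcal Y_N$ and is optimal over $\mathcal Y^\downarrow$.

Conversely, a nondominated point $y$ of a polytope maximizes $w^Ty$ for some $w>0$ [11]. If $y>0$, it satisfies the optimality conditions of (1) for $m_i=w_iy_i$. Hence $\mathcal Y_N\subseteq P$.

The set $\log\mathcal Y^\downarrow$ is closed, bounded above and closed under decreasing coordinates. It is convex by the arithmetic-geometric mean inequality. If $y\in P\setminus\mathcal Y^\downarrow$, some $m\ge0$ strictly separates $\log y$ from this set, and after a small perturbation $m>0$. Then $y$ has a larger objective value than $y^*(m)$, a contradiction. $\square$

We say that a system is *adapted to* $G$ if

- **(A1)** $Dx\in P$ for all $x$ in a nonempty relatively open set $U\subseteq\Delta$, and
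- **(A2)** $y(\sigma)\le1$ for all $y\in P$ and all perfect matchings $\sigma$.

Observations 1 and 2 now give the following.

**Corollary 4.** *Every GP formulation of $\mathcal Y(G)$ is adapted to $G$. So is every GP formulation of $\mathcal K(G)$, after we impose $y_0=2n-1$ by two single-term constraints and regard $y_0$ as auxiliary.*

At the points $Dx$, $x\in U$, all the inequalities in (A2) are tight together, so a single point of $Q$ must serve all matchings. We show that each binary constraint then determines a partition of the vertices, and that each matching needs a constraint whose partition it respects and which has no dominant class. The next three propositions supply the analytic tools.

Let $t$ range over a connected open subset of a real affine space. An analytic map $s(t)\in\mathbb R^q_{>}$ is *implicit* if there are $q$ functions

$$F_i(t,s)=\sum_l c_{il}(t)\,s^{\alpha_l},$$

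with real polynomials $c_{il}$ and real vectors $\alpha_l$, such that $F(t,s(t))=0$ and $\partial F/\partial s$ is nonsingular at every $(t,s(t))$. A function is *tame* if it has the form $\lambda_0+\sum_i\lambda_i\log s_i(t)$ with $s$ implicit and $\lambda_i\in\mathbb R$. Linear combinations of tame functions are tame, as one sees by joining their systems. An affine substitution for $t$ also preserves tameness.

We use the following theorem of Ax [2]: *if $u_1,\dots,u_w$, $w\ge1$, are real power series in one variable, without constant term and linearly independent over $\mathbb Q$, then $\mathbb R(u_1,\dots,u_w,e^{u_1},\dots,e^{u_w})$ has transcendence degree at least $w+1$ over $\mathbb R$.* The consequence that we need is akin to the undefinability results of Bianconi [3].

**Proposition 5.** *If a tame function of one variable is a polynomial, then it is constant.*

**Proof.** Finite differences of tame functions are tame, so it suffices to exclude a polynomial of degree one. Suppose that $\lambda_0+\sum_i\lambda_i\log s_i(t)$ is such a polynomial.

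Let $\alpha_1,\dots,\alpha_r$ list the exponents in $F$ together with the unit vectors. Put $\xi_l=s(t)^{\alpha_l}$ and $u_l=\log\xi_l$. Then $t\in\mathbb R(u)$. Fix $t_0$, and define three subspaces of $\mathbb R^r$. Let $W$ be the smallest rational subspace containing all vectors $u(t)-u(t_0)$, and let

$$\Lambda=\{(\alpha_l^Th)_l:h\in\mathbb R^q\},\qquad T=\Big\{\zeta:\ \sum_l c_{il}(t_0)\xi_l(t_0)\zeta_l=0\ \ \forall i\Big\}.$$

Nonsingularity of $\partial F/\partial s$ gives $\Lambda\cap T=\{0\}$. The number $w=\dim W$ is the rank over $\mathbb Q$ of the functions $u_l-u_l(t_0)$, and $w\ge1$.

Since $u(t)-u(t_0)\in\Lambda\cap W$, the field $\mathbb R(u)$ has transcendence degree at most $\dim(\Lambda\cap W)$.

A derivation $\partial$ of $\mathbb R(t,\xi)$ over $\mathbb R(t)$ is determined by the elements $\zeta_l=\partial\xi_l/\xi_l$. They satisfy $\sum_lc_{il}\xi_l\zeta_l=0$ for all $i$. They also satisfy $\nu^T\zeta=0$ for every integer vector $\nu\perp W$, because $\prod_l\xi_l^{\nu_l}$ is constant. The rank of this linear system is at least its rank at $t_0$. The space of derivations thus has dimension at most $\dim(T\cap W)$, and this dimension is the transcendence degree of $\mathbb R(t,\xi)$ over $\mathbb R(t)$.

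Consequently, $\mathbb R(u,\xi)$ has transcendence degree at most $\dim(\Lambda\cap W)+\dim(T\cap W)\le w$. This contradicts Ax's theorem. $\square$

**Proposition 6.** *Let $I$ be a finite set, and let $\mathcal S$ be a family of subsets with $S\cup S'\ne I$ for all $S,S'\in\mathcal S$. Let $g(z)=\sum_{S\in\mathcal S}h_S(z_S)$, where each $h_S$ is tame near $0\in\mathbb R^S$. If $g$ vanishes near $0$ on the hyperplane $H=\{z\in\mathbb R^I:\sum_a z_a=0\}$, then $g$ vanishes near $0$ in $\mathbb R^I$.*

**Proof.** Let $z^J$ be $z$ with the coordinates outside $J$ set to zero. We use the standard decomposition

$$g=\sum_{T\subseteq I}g_T,\qquad g_T(z)=\sum_{J\subseteq T}(-1)^{|T\setminus J|}g(z^J).$$

Each $g_T$ is tame, depends only on $z_T$, and vanishes when $z_a=0$ for some $a\in T$. It is identically zero unless $T$ is contained in a member of $\mathcal S$.

Suppose that $g\not\equiv0$, and take $S$ inclusion-maximal with $g_S\not\equiv0$. For every other $T$ with $g_T\not\equiv0$, choose $a(T)\in S\setminus T$ and $b(T)\notin S\cup T$. The operator $\prod_T(\partial_{a(T)}-\partial_{b(T)})$ differentiates along $H$ and annihilates each of these $g_T$. On $g_S$ it acts as a partial derivative $\partial^\nu$ with $\nu$ supported on $S$. Hence $\partial^\nu g_S=0$ on $H$. As $S\neq I$, the projection of $H$ onto $\mathbb R^S$ is surjective, so $\partial^\nu g_S\equiv0$.

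Suppose that $\nu_a>0$. Let $h$ be obtained from $g_S$ by taking $\nu_b$ finite differences, with a small step $\eta$, in each variable $z_b$ with $b\ne a$. Then $\partial_a^{\nu_a}h=0$. With the other variables fixed, $h$ is therefore a tame polynomial in $z_a$ that vanishes at $z_a=0$. By Proposition 5, $h\equiv0$. Dividing by the appropriate power of $\eta$ and letting $\eta\to0$, we see that $\partial^\nu g_S\equiv0$ remains true with $\nu_a$ replaced by $0$. Repeating this step gives $g_S\equiv0$, a contradiction. $\square$

Tameness cannot be dropped in Proposition 6, as $g(z)=\sum_a z_a$ shows. The first half of the next proof is a form of the desingularization argument of Wilkie [18].

**Proposition 7.** *If (A1) holds, there are a relatively open ball $B\subseteq U$ and an implicit map $s:B\to Q$ whose $y$-part is $Dx$.*

**Proof.** Let $\mathcal A$ be the ring generated by $\mathbb Q$, the variables $x_i$ and $s_l$, and the terms and exponents of the system. It is countable and closed under the operators $\theta_l=s_l\,\partial/\partial s_l$.

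Fix $x\in U$ and let $Q_x=\{s\in Q:y=Dx\}$. Choose $\bar s\in Q_x$ and $F_1,\dots,F_k\in\mathcal A$ that vanish at $(x,\bar s)$ and have independent $s$-gradients there, with $k$ as large as possible over all such choices. We claim that $k=q$.

Suppose that $k<q$. After reordering the variables, $J=\det(\theta_jF_i)_{i,j\le k}$ is nonzero at $(x,\bar s)$. Near $\bar s$, the equations $F(x,s)=0$ define an analytic manifold $M$ with coordinates $s_{k+1},\dots,s_q$. Cramer's rule gives vector fields

$$V_l=J\theta_l+\sum_{j\le k}a_{jl}\theta_j\qquad(l>k,\ a_{jl}\in\mathcal A)$$

that annihilate every $F_i$. They span the tangent spaces of $M$ near $\bar s$.

If $h\in\mathcal A$ vanishes at $(x,\bar s)$, so does every $V_lh$, since otherwise $h$ could be appended to $F$. By iteration, $h|_M$ has zero Taylor series, so $h$ vanishes on $M$ near $\bar s$. We apply this to the constraints that are tight at $\bar s$ and to the equations $y=Dx$. The other constraints stay slack, so a neighborhood of $\bar s$ in $M$ lies in $Q_x$. It contains a point at which $s_q$ is a rational number $\varrho$. At that point $s_q-\varrho$ can be appended to $F$, contradicting maximality. This proves the claim.

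By the implicit function theorem, the nonsingular zeros over $U$ of all systems $F\in\mathcal A^q$ are covered by the graphs of countably many implicit maps. We may restrict each map to a closed ball inside its domain. For each map, the set of $x$ at which its value lies in $Q_x$ is closed. By the claim, these sets cover $U$. By Baire's theorem, one of them contains a ball. $\square$

We can now extract the combinatorial structure. A perfect matching *respects* a partition of $L\cup R$ if both ends of each of its edges lie in one class. Given a probability vector $\omega$ on $L$, the *weight* of a class $C$ is $\sum_{i\in C\cap L}\omega_i$. A partition is *$\omega$-balanced* if no class has weight greater than $1/2$.

**Proposition 8.** *Let a system with $N$ additions be adapted to $G$. There are partitions $\pi_1,\dots,\pi_N$ of $L\cup R$ with the following property. For every probability vector $\omega$ on $L$ with $\max_i\omega_i<1/2$, every perfect matching of $G$ respects some $\omega$-balanced $\pi_k$.*

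**Proof.** Take $s:B\to Q$ from Proposition 7.

**Part 1: The constraints that a matching needs.** For $x\in B$ and a perfect matching $\sigma$, let

$$Q(x,\sigma)=\{s\in Q:\ y_e=(Dx)_e\ \ \forall e\in\sigma\}.$$

This set contains $s(x)$ and is closed under coordinatewise geometric means. Let $K(x,\sigma)$ be the set of constraints that are tight at all of its points. Two facts follow.

(a) Some point of $Q(x,\sigma)$ is slack for every constraint outside $K(x,\sigma)$. Indeed, take the geometric mean of points at which the individual constraints are slack.

(b) Each term of a constraint in $K(x,\sigma)$ is constant on $Q(x,\sigma)$. Indeed, tightness at $s$, at $s'$ and at their geometric mean gives

$$1=\sum_f\sqrt{f(s)f(s')}\le\sum_f\frac{f(s)+f(s')}2=1,$$

where $f$ runs over the terms. This forces $f(s)=f(s')$.

The tuple $(K(x,\sigma))_\sigma$ takes finitely many values. After shrinking $B$, we may assume that it has one value $(K_\sigma)_\sigma$ on a dense set $B_0\subseteq B$. By continuity, the constraints in $K_\sigma$ are tight at $s(x)$ for all $x\in B$.

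**Part 2: The partitions.** For the binary constraint $f_k+f_k'\le1$, put vertices $i$ and $j$ in the same class of $\pi_k$ if

$$\Big(\frac{\partial}{\partial x_i}-\frac{\partial}{\partial x_j}\Big)f_k(s(x))=0\quad\text{for all }x\in B. \tag{2}$$

This derivative is along $\Delta$, and (2) defines an equivalence relation.

If $ij\in\sigma$, moving budget between $i$ and $j$ changes no payoff on $\sigma$. So if $k\in K_\sigma$, fact (b) gives the equality in (2) on $B_0$, and continuity gives it on $B$. Thus $\sigma$ respects $\pi_k$ for every binary $k\in K_\sigma$.

**Part 3: One of these partitions is balanced.** Suppose instead that, for some $\sigma$ and $\omega$, every binary $k\in K_\sigma$ has a class $C_k$ of weight greater than $1/2$. Give each edge of $\sigma$ the weight of its end in $L$. The set $S_k$ of edges of $\sigma$ outside $C_k$ then has weight less than $1/2$.

Fix $x^0\in B_0$, let $y^0=Dx^0$, and put $z_e=(Dx)_e-y^0_e$ for $e\in\sigma$. As $x$ varies near $x^0$, the vector $z$ fills a neighborhood of $0$ in $H=\{z\in\mathbb R^\sigma:\sum_ez_e=0\}$.

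The map $x\mapsto z_{S_k}$ is open, because $C_k$ is nonempty. Its kernel is spanned by transfers of budget within $C_k$ and along edges of $S_k$. By (2), $f_k(s(x))$ is invariant under these transfers. Hence, near $x^0$,

$$f_k(s(x))=\varphi_k(z_{S_k}),\qquad f_k'(s(x))=1-\varphi_k(z_{S_k}),$$

where $\varphi_k$ is the composition of $f_k\circ s$ with an affine right inverse of $x\mapsto z_{S_k}$. In particular, $\log\varphi_k$ and $\log(1-\varphi_k)$ are tame.

Let $\Psi$ be the affine map that sends $\log s$ to the list of logarithms of the $y_e$, $e\in\sigma$, and of all terms of the constraints in $K_\sigma$. For every small $z\in\mathbb R^\sigma$, *not necessarily in $H$*, define a corresponding list $\tau(z)$ with entries

- $\log(y_e^0+z_e)$ for $e\in\sigma$;
- $\log\varphi_k(z_{S_k})$ and $\log(1-\varphi_k(z_{S_k}))$ for each binary constraint $k\in K_\sigma$;
- $0$ for each single-term constraint in $K_\sigma$.

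For small $z\in H$, we have $\tau(z)=\Psi(\log s(x))$ for a suitable $x$. So $\tau(z)$ satisfies the affine equations that define the image of $\Psi$.

Each entry of $\tau$ is tame and depends on a set of edges of weight less than $1/2$. No two such sets cover $\sigma$. By Proposition 6, each of the affine equations holds for all small $z\in\mathbb R^\sigma$. That is, $\tau(z)$ stays in the image of $\Psi$.

Let $\bar s\in Q(x^0,\sigma)$ be given by (a). By (b), $\Psi(\log\bar s)=\tau(0)$. An affine map is open onto its image. So for small $\epsilon>0$ there is a point $s'$ close to $\bar s$ with $\Psi(\log s')=\tau(\epsilon,\dots,\epsilon)$. This point satisfies the constraints in $K_\sigma$ with equality, and the others by continuity. Its $y$-part has $y(\sigma)=1+n\epsilon$, which contradicts (A2). $\square$

A uniform $\omega$ already gives an exponential bound. To obtain the sharp one, we choose $\omega$ at random.

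**Proposition 9.** *Let $\omega$ be uniformly distributed on the probability vectors on $L$, and partition $L$ into classes of sizes $n_1,\dots,n_r$. The probability that no class has weight greater than $1/2$ is at most*

$$\frac{(n-1)!}{2^{n-1}\,n_1!\cdots n_r!}.$$

**Proof.** For $r\le2$ the probability is zero. Let $r\ge3$ and $n_1\ge\dots\ge n_r$, and write $a=n_1$, $b=n_2$ and $c=n-a-b$.

Realize $\omega$ as the gaps between $n-1$ independent uniform points of $[0,1]$, with class 1 first and class 2 last. Almost surely, both classes have weight at most $1/2$ exactly when the number of points below $1/2$ lies between $a$ and $a+c-1$. The ratio of our probability to the claimed bound is therefore at most

$$\rho=\prod_l n_l!\ \sum_{i=0}^{c-1}\frac1{(a+i)!\,(b+c-1-i)!}\ \le\ \kappa=\frac{c\,\prod_{l\ge3}n_l!}{(b+1)^{c-1}}.$$

Suppose first that $r=3$, so that $\kappa=c\cdot c!/(b+1)^{c-1}$ and $b\ge c$. For $c\ge4$ we have $24c\le(c+1)^3$, and so $\kappa\le1$. For $c\le3$, we have $\kappa\le1$ except when $b=c=2$ or $b=c=3$. In these two cases $\kappa\le4/3$.

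Each further class, of size $t\le n_3$, multiplies $\kappa$ by at most $2\,t!/(b+1)^t\le2/(b+1)$. Hence $\kappa\le1$ whenever $r\ge4$.

For the sizes $(a,3,3)$, we have $\rho\le6(\frac1{20}+\frac1{16}+\frac1{20})<1$. For the sizes $(a,2,2)$, we have $\rho=\frac23+\frac2{a+1}$, which is at most $1$ when $a\ge5$.

The sizes $(a,2,2)$ with $a=2,3,4$ remain. The exact probability, multiplied by $2^{n-1}$, is $2^{n-1}-\sum_l\sum_{t<n_l}\binom{n-1}{t}$. Its values are $14$, $28$ and $48$, and the corresponding bounds are $15$, $30$ and $52.5$. $\square$

**Theorem 10.** *For $n\ge3$,*

$$n(2^{n-1}-n)\ \le\ \gamma(\mathcal Y(K_{n,n}))\ \le\ n(2^{n-1}-1).$$

*The lower bound holds for every system adapted to $K_{n,n}$.*

**Proof.** Take the partitions from Proposition 8, and let $M_k$ be the number of perfect matchings that respect $\pi_k$. If $M_k>0$, then $M_k=\prod_l n_l!$, where the $n_l$ count the vertices of $L$ in the classes of $\pi_k$.

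Choose $\omega$ as in Proposition 9. The event $\max_i\omega_i<1/2$ has probability $1-n2^{1-n}$. On this event, the sum of $M_k$ over the $\omega$-balanced partitions is at least $n!$. Taking expectations gives

$$n!\,(1-n2^{1-n})\ \le\ \sum_{k=1}^N M_k\Pr[\pi_k\text{ is }\omega\text{-balanced}]\ \le\ N\,\frac{(n-1)!}{2^{n-1}}.$$

This is the lower bound.

For the upper bound we use the usual recursion over subsets, as in [12]. Let $L=\{1,\dots,n\}$. Introduce a variable $t_J$ for every nonempty $J\subseteq R$, and impose

$$y_{1j}\le t_{\{j\}}\quad(j\in R),\qquad t_{J\setminus\{j\}}+y_{|J|,j}\le t_J\quad(j\in J,\ |J|\ge2),\qquad t_R\le1.$$

This system has $\sum_{k\ge2}k\binom nk=n(2^{n-1}-1)$ additions. Its projection is $\{y>0:y(\sigma)\le1\ \forall\sigma\}$, which equals $\mathcal Y(K_{n,n})^\downarrow$ by duality for maximum weight bipartite matching. Proposition 3 completes the proof. $\square$

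Here $p=n^2$, so the bound is exponential in $\sqrt p$. Sparse graphs make it exponential in $p$.

**Theorem 11.** *For infinitely many $n$ there is a $400$-regular bipartite graph $G$, with sides of size $n$, such that every system adapted to $G$ has at least $(6/5)^n$ additions. In particular, $\gamma(\mathcal Y(G))=2^{\Omega(p)}$, where $p=400n$.*

**Proof.** By [14], there are infinitely many simple $400$-regular bipartite graphs whose biadjacency matrix has second singular value at most $2\sqrt{399}<40$. Let $G$ be one of them.

Every doubly stochastic $n\times n$ matrix has permanent at least $n!/n^n$ [8]. Hence $G$ has at least $(400/e)^n$ perfect matchings.

Apply Proposition 8 with uniform $\omega$, and consider a balanced partition that some perfect matching respects. Its $l$-th class has $n_l\le n/2$ vertices on each side. By the singular value bound, the number of edges inside the classes is at most

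$$\sum_l\Big(\frac{400\,n_l^2}{n}+40\,n_l\Big)\le240\,n.$$

A $0/1$ matrix with row sums $r_i$ has permanent at most $\prod_i(r_i+1)/2$ [16]. By the arithmetic-geometric mean inequality, at most $120.5^n$ perfect matchings respect the partition. Therefore $N\ge\big(400/(120.5\,e)\big)^n>(6/5)^n$. $\square$

Combining Theorem 11 with Corollary 4 gives the result for markets.

**Corollary 12.** *For infinitely many $p$, there is a Kelly capacity allocation market with $p$ agents, on an acyclic network with $O(p)$ arcs of unit capacity, such that every GP formulation of its payoff space has $2^{\Omega(p)}$ additions.*

Three comments on these bounds are in order.

- The order of the exponent in Theorem 11 is best possible. Suppose that (1) has $M$ variables and constraints in total. The closure of $\mathcal Y^\downarrow$ is a projection of a polyhedron with $O(M)$ inequalities, so it has $2^{O(M)}$ facets. Apart from the inequalities $y_i\ge0$, these facets are GP constraints. Thus $\gamma(\mathcal Y)\le2^{O(M)}$, and our instances have $M=O(p)$.

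- The lower bounds persist if a formulation only has to be correct for positive *integer* weights, which are the weights used in [6]. The separating vector in Proposition 3 can be taken rational, so (A2) holds. For rational $x\in\Delta$, the points in Observations 1 and 2 are optimal for rational weights, so $\{x\in\Delta:Dx\in P\}$ is dense. This set is definable in the real exponential field, which is o-minimal [18]. It therefore contains an open set, and (A1) holds.

- The bounds concern formulations in which the payoffs are variables and the constraints do not depend on $m$. They do not bound the running time of algorithms for (1), and they do not cover arbitrary changes of variables. Section 5.2 treats one such change, the passage from payoffs to prices.

## 4 Approximate Formulations

The exponential cost disappears as soon as any error is permitted. The construction uses the familiar fact that linear constraints become monomial constraints under exponentiation [4].

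**Proposition 13.** *For every PMP-A and every $\epsilon>0$, there is a system of GP constraints with $p$ additions such that*

$$\mathcal Y^\downarrow\subseteq P\subseteq(1+\epsilon)\,\mathcal Y^\downarrow.$$

*It has one variable for each variable of (1), and one constraint for each row of $A$, each row of $D$ and each coordinate of $x$.*

**Proof.** Let $u$ bound all coordinates of points of $\mathcal Y$, and let $\delta=\log(1+\epsilon)/u$. Impose

$$s_j\ge1,\qquad\prod_js_j^{A_{ij}}\le e^{\delta b_i},\qquad 1+\delta y_i\le e^{\delta d_i}\prod_js_j^{D_{ij}}.$$

With $x=\delta^{-1}\log s$ and $v=Dx+d$, these constraints say that $x\ge0$, $Ax\le b$ and $y_i\le(e^{\delta v_i}-1)/\delta$. Since $y>0$, we have $v>0$, and so $v\in\mathcal Y$. Both inclusions now follow from

$$v_i\le\frac{e^{\delta v_i}-1}{\delta}\le v_i\,e^{\delta u}=(1+\epsilon)v_i.\qquad\square$$

For the instances of Theorem 11, therefore, $p$ additions suffice for every $\epsilon>0$, while $2^{\Omega(p)}$ are necessary for $\epsilon=0$.

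## 5 Some Consequences in Other Fields

### 5.1 Dynamic Programming

A *generalized posynomial* is a function built from monomials by additions, multiplications, maxima and positive real powers [1, 4]. We allow intermediate results to be reused.

**Corollary 14.** *For $n\ge3$, every such circuit that computes the maximum weight of a perfect matching of $K_{n,n}$, for all positive weights, has at least $n(2^{n-1}-n)$ two-input addition gates.*

**Proof.** Introduce a variable for each gate, require it to be at least the result of the gate's operation on its input variables, and bound the output by one. All operations are nondecreasing, so this system is adapted to $K_{n,n}$. Only the addition gates produce binary constraints. Theorem 10 applies. $\square$

Thus all these extra operations, and indeed the whole of geometric programming, save fewer than $n^2$ additions over the recursion on subsets.

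This does not follow from the $(\max,+)$ bound, because for other problems GPs save far more. For optimal spanning trees of $K_n$, pure dynamic programming needs $2^{\Omega(\sqrt n)}$ operations [13]. Yet the condition that every spanning tree has $y$-weight at most one is expressed by

$$t_1+\dots+t_{n-1}\le1,\qquad\prod_{e\in F}y_e\le t_1\cdots t_{|F|}\quad\text{for every forest }F.$$

These constraints are sufficient by weak majorization of logarithms. They are necessary because $t$ can be taken to be the decreasing list of weights of the greedy tree. The system has $n-2$ additions. Its single-term constraints are linear in the logarithms, and linear programming duality applied to Martin's formulation [15] reduces their number to a polynomial.

### 5.2 Anti-blocking Duality

The *anti-blocker* $\mathcal Y^\circ=\{w\ge0:w^Ty\le1\ \forall y\in\mathcal Y\}$ is the space of prices of a PMP-A. By the optimality conditions, its optimal point for the weights $m$ is given by $w_i=m_i/\big(y_i^*(m)\sum_jm_j\big)$. A small GP formulation of $\mathcal Y^\circ$ therefore also yields $y^*(m)$.

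For our bargaining problems such a formulation exists, since $\mathcal Y(G)^\circ=\{w\ge0:D^Tw\le1\}$ needs fewer than $2p$ additions. So anti-blocking can change $\gamma$ exponentially, whereas it changes the size of a smallest linear lift by at most $O(p)$. Passing to prices does not, however, help in general.

**Corollary 15.** *For infinitely many $p$, there is a PMP-A with $2p$ players and $O(p)$ variables and constraints whose payoff space $\mathcal Z$ has both $\gamma(\mathcal Z)=2^{\Omega(p)}$ and $\gamma(\mathcal Z^\circ)=2^{\Omega(p)}$.*

**Proof.** Take $G$ from Theorem 11 and let $\mathcal Z=\mathcal Y(G)\times\mathcal Y(G)^\circ$. Let $w^0$ be the vector with all entries $1/400$.

For $x\in\Delta$, the point $(Dx,w^0)$ is nondominated in $\mathcal Z$. By Proposition 3, fixing $w=w^0$ in a GP formulation of $\mathcal Z$ gives a system adapted to $G$.

The set $\mathcal Z^\circ$ consists of the pairs $(w,y)\ge0$ with $w^Ty'+y^Tw'\le1$ for all $(y',w')\in\mathcal Z$. For $x\in\Delta$ it contains $(w^0/2,Dx/2)$. This point is nondominated, because the inequality for $(y',w')=(Dx,w^0)$ is tight and has positive coefficients. Taking $y'=Dx$ and letting $w'$ be the incidence vector of $\sigma$, we see that $w=w^0/2$ implies $y(\sigma)\le1/2$. So fixing $w=w^0/2$ and rescaling $y$ by two gives a system adapted to $G$.

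Theorem 11 applies in both cases. $\square$

## 6 Conclusion

Every PMP-A has a GP formulation that is exact for all weights, but the smallest one can be exponentially large. This happens already for the division of a single budget and for Kelly markets with unit capacities. For the complete bipartite instance, the recursion over subsets is optimal among all GP formulations up to $n^2$ additions. With any positive relative error, $p$ additions are enough for every PMP-A.

Our argument does not cover linear Fisher markets, the third game-theoretic application in [6]. Whether their payoff spaces have exact GP formulations of polynomial size remains open, as does the exact value of $\gamma(\mathcal Y(K_{n,n}))$.
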